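# Storage capacity of dendritic trees of arbitrary depth, and a learning algorithm that attains it

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much memory can a neuron gain from its dendrites? Statistical physics has studied this question mainly for one layer of non-linearities, with the replica method. Here we answer it rigorously, to leading order, for dendritic trees of any depth. We consider $K$ terminal branches, non-negative synapses, and $D$ layers of arbitrary non-decreasing non-linearities. We prove that the largest number of random associations that can be stored per synapse is asymptotically $(2^D-1)\ln\ln K/(2h)$, where $h$ is the entropy of a label. Each added layer thus more than doubles the capacity, at no cost in synapses. With unrestricted depth the capacity is $\ln K/(2h)$. The upper bounds hold even if the weights are signed and the tree and its non-linearities are learned. The lower bounds are attained in polynomial time, on explicit neurons with non-negative weights. At the optimum over non-linearities there is therefore no leading-order gap between storage and learning.

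---

A neuron that sums its inputs linearly is a perceptron. It stores two unbiased random associations per synapse [1], and one if its synapses obey a sign constraint [2]. Real dendrites are non-linear, and it has long been proposed that this serves to enlarge the memory of the cell [3]. How large can the gain be? How does it depend on the number of stages of dendritic processing? Can a learning algorithm collect it?

Most of what is known concerns a single layer of $K$ branches, the tree committee machine. Counting bounds its capacity per synapse by $O(\ln K)$ [4], and random duality gives upper bounds at fixed $K$ [5]. Replica calculations predict a growth as $\sqrt{\ln K}$ for step non-linearities [6] and finite limits for functions such as the ReLU [7], recently refined by full replica symmetry breaking [8].

Lauditi et al. [9] added sign constraints, inhibitory thresholds and a measured dendritic transfer function. Their replica symmetric capacity grows without bound with the dendritic threshold, while gradient descent falls increasingly short of it. They left open the origin of this gap and the effect of several layers of dendritic integration.

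Here we determine the best capacity that any monotone non-linearities can provide at each depth, and we reach it algorithmically. To our knowledge, no sharp law in the depth was available even at the replica level. Nor was an efficient algorithm known to store a diverging number of random patterns per synapse in a monotone tree.

## I. Single neuron model

### Dendritic tree

The neuron is a rooted tree whose root is the soma. Its $K$ leaves are the terminal branches. Each carries $n$ synapses, so that $N=Kn$. As in [9], the input to branch $l$ is

$$\lambda_l=\frac1{\sqrt n}\sum_{i=1}^n W_{li}\xi_{li}-\sqrt n\,\theta_d,\qquad \xi_{li}\in\{0,1\},\quad\theta_d>0 .$$

The input to any other node is the sum of the outputs of its children. Each node $v$ other than the soma applies a non-decreasing function $g_v:\mathbb R\to\mathbb R$ to its input. The soma outputs 1 if its input exceeds a threshold, and 0 otherwise.

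The *depth* $D$ is the largest number of functions $g_v$ on a path from a leaf to the soma. The model of [9] has $D=1$. We write the output as $F(\lambda)$ and call $F$ the *decoder*. Excitatory synapses obey $W_{li}\ge0$.

### Learning task

There are $P=\lfloor\alpha N\rfloor$ patterns $\xi^\mu$ with independent Bernoulli$(f_{\rm in})$ entries, and independent Bernoulli$(f_{\rm out})$ labels $\sigma^\mu$. The neuron *stores* the data if $F(\lambda^\mu)=\sigma^\mu$ for every $\mu$. We put

$$h=-f_{\rm out}\ln f_{\rm out}-(1-f_{\rm out})\ln(1-f_{\rm out}).$$

The limit $n\to\infty$ is always taken first, at fixed $K$.

## II. Storage capacity

### Critical capacity

Define

$$L_D=(2^D-1)\ln\ln K\quad(D<\infty),\qquad L_\infty=\ln K,\qquad \alpha_D=\frac{L_D}{2h}.$$

**Theorem 1.** *Fix $f_{\rm in},f_{\rm out},\eta\in(0,1)$, $\theta_d>0$ and $D\in\{1,2,\dots,\infty\}$. For every sufficiently large $K$, the following hold with probability tending to one as $n\to\infty$.*

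*(a) If $\alpha\ge(1+\eta)\alpha_D$, no neuron of depth at most $D$ stores the data. This remains true if the weights are signed and the tree, the non-linearities and the thresholds depend on the data. For $D=\infty$ it holds for all non-decreasing decoders.*

*(b) If $\alpha\le(1-\eta)\alpha_D$, a randomized algorithm running in time polynomial in $N$ finds weights $W\ge0$ that store the data. It uses a neuron of depth at most $D$ whose decoder depends neither on $n$ nor on the data. For $D=\infty$, depth $O(\ln\ln K)$ suffices.*

For unbiased labels, depths $1,2,3,\dots$ give $\frac12,\frac32,\frac72,\dots$ times $\log_2\ln K$. Unrestricted depth gives $\frac12\log_2K$. The sign constraint, which halves the capacity of a perceptron, costs nothing at this order.

For $D=1$, part (a) caps the capacity of the model of [9] uniformly in the thresholds and the transfer function. It also excludes the growth as $\sqrt{\ln K}$ predicted in [6].

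### Analytical methods

Suppose that the decoder cannot distinguish weight vectors of overlap $1-\varepsilon$. Each synapse then holds about $\frac12\ln(1/\varepsilon)$ useful nats, while each association costs $h$.

We show that one monotone layer can turn a relative perturbation $\delta$ into at most about $\sqrt{\delta\ln K}$. After $D$ layers, the smallest visible perturbation is $\varepsilon=(\ln K)^{-(2^D-1)}=e^{-L_D}$, which explains the formula. Appendix A proves this estimate. Appendix B makes it uniform over weights chosen after seeing the data.

### Algorithmic capacity

The algorithm builds the weights by small orthogonal increments, from coarse to fine. It is a sign-preserving form of incremental approximate message passing [10–12].

Let $\Delta(t)$ be the correlation between the somatic inputs of two weight vectors of overlap $t$. Up to small errors, the somatic input of a pattern evolves during learning as a Brownian motion with clock $r=\Delta(t)$. We show that the algorithm can add a drift $a_r$ to it, subject to

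$$\mathbb E\,a_r^2\le\frac{\Psi(r)}{\alpha},\qquad \Psi(\Delta(t))=\frac{\Delta''(t)}{\Delta'(t)^2}.\tag{1}$$

Steering a Brownian motion to the side prescribed by its label requires $\int\mathbb E a_r^2\,dr=2h$. We design the non-linearities so that $\int\Psi\,dr\simeq L_D$ and this budget is supplied at the rate at which it is needed. They are built from

$$g_w(z)=\int_1^A w(a)\,e^{az-a^2}\,da,\qquad A\lesssim\sqrt{\ln K},\tag{2}$$

which grows roughly as $e^{z^2/4}$ over a wide range, and from steps. A vanishing fraction of the branches corrects the remaining errors. The proofs are in Appendices C and D.

## III. Input connectivity sparsity

For a fixed non-linearity, Ref. [9] finds many silent synapses at maximal capacity. A neuron close to the optimum over non-linearities cannot have this property.

**Corollary 2.** *Fix $p_0\in(0,1)$. For neurons with at least $p_0N$ zero weights, Theorem 1(a) holds with $(1-p_0)\alpha_D$ in place of $\alpha_D$.*

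## IV. Noise robustness

Monotonicity alone guarantees a minimal tolerance to noise in the branch inputs.

**Theorem 3.** *Let $F$ have depth at most $D<\infty$. Let $Z,Z'$ be standard Gaussian vectors in $\mathbb R^K$ with coordinatewise correlation $1-\varepsilon$. For every $\Lambda\ge1$,*

$$\mathbb P\big(F(Z)\ne F(Z')\big)\le C_D\big(\varepsilon\Lambda^{2^D-1}\big)^{2^{-D-1}}+C_DKe^{-\Lambda}.$$

The exponent $2^D-1$ is optimal, since a smaller one would make the proof of Theorem 1(a) contradict Theorem 1(b).

Noise stability of one threshold gate is due to Benjamini, Kalai and Schramm and to Peres [13]. Biased and restricted versions appear in [14]. We combine Peres's random partition with a Slepian-type comparison that handles arbitrary monotone functions and many noisy copies at once. Our tree for $D=\infty$ uses recursive majorities, whose near-maximal noise sensitivity was found by Mossel and O'Donnell [15].

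## V. Conclusions and future directions

We have found the optimal capacity of a monotone dendritic tree at every fixed depth and at unrestricted depth. In each case it is attained by efficient learning with excitatory synapses.

The results are asymptotic. Since $\ln\ln K$ grows very slowly, they give no numerical prediction for real cells. Our non-linearities are designed, and we do not determine the algorithmic capacity of the measured one. We also give no bound on how the running time depends on $K$. It would be interesting to know whether a simple online plasticity rule can exploit non-linearities of the form (2).

## Appendix A: Noise stability of monotone trees

In the appendices, $C$ and $c$ are positive constants independent of $K$ and $n$. Auxiliary notation is local to each appendix.

Let $Y=(Y^a)_{a\in\{0,1\}^d}$, $d\ge1$, be real random variables with a common law. We say that $Y$ has *spread* $(\delta,\zeta)$ if, for every $a$ and every upper half-line $U$ (open, closed or trivial),

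$$\mathbb P(Y^a\notin U,\ Y^b\in U\text{ for some }b)\le\delta\min\{\mathbb P(Y^a\in U),\mathbb P(Y^a\notin U)\}+\zeta.\tag{A1}$$

Applying a non-decreasing function to all coordinates preserves the spread.

Let $Y_1,\dots,Y_k$ be independent, with spreads $(\delta,\zeta_i)$ and quantile functions $Q_i$. Suppose $m=\lfloor1/\delta\rfloor\ge d$. Draw independent uniform variables $u_i\in(0,1)$ and $j(i)\in\{1,\dots,m\}$. Set $\tilde Y_i^a=Q_i(1-u_i)$ if $j(i)\le d$ and $a_{j(i)}=1$, and $\tilde Y_i^a=Q_i(u_i)$ otherwise.

**Lemma A1.** *For every non-decreasing $F:\mathbb R^k\to\{0,1\}$,*

$$\mathbb P\big(\max_aF(Y_1^a,\dots,Y_k^a)=1\big)\le\mathbb P\big(\max_aF(\tilde Y_1^a,\dots,\tilde Y_k^a)=1\big)+\sum_i\zeta_i .$$

*Proof.* Replace one $Y_i$ at a time. Given the others, the event is $\{Y_i^a\in U_a\text{ for some }a\}$ for certain half-lines $U_a$. Let $U\supseteq U'$ be the two largest, with indices $a\ne a'$. Applying (A1) to both $U$ and $U'$ bounds the probability of the event by

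$$\mathbb P(Y_i^a\in U)+\delta\min\{\mathbb P(Y_i^a\notin U),\mathbb P(Y_i^a\in U')\}+\zeta_i .$$

With probability at least $1/m\ge\delta$, the pair $(\tilde Y_i^a,\tilde Y_i^{a'})$ is antithetic. For an antithetic pair, the event $\{\tilde Y_i^a\notin U,\ \tilde Y_i^{a'}\in U'\}$ has probability equal to the minimum above. Hence $\mathbb P(\tilde Y_i^a\in U\text{ or }\tilde Y_i^{a'}\in U')$ is at least the displayed quantity minus $\zeta_i$. ∎

**Lemma A2.** *Let $S=\sum_iY_i$, $\zeta=\sum_i\zeta_i$ and $\Lambda\ge1$. There is an absolute $C$ such that:*

*(i) the left side of (A1) for $S$ is at most $Cd\sqrt\delta+\zeta$;*

*(ii) if $\delta'=Cd\sqrt{\delta\Lambda}\le1$, then $S$ has spread $(\delta',\zeta+Cde^{-\Lambda})$.*

*Proof.* We may assume $m\ge2d$. Write $Q_i(u_i)=c_i+y_i$ and $Q_i(1-u_i)=c_i-y_i$, and put $T_j=\sum_{i:j(i)=j}y_i$. Given all $c_i$, $|y_i|$ and $j(i)$, the $T_j$ are independent and symmetric. Write $T_j=x_j|T_j|$ with independent uniform signs $x_j$. Define

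$$E_s=\Big\{\sum_ic_i+\sum_{j\le s}|T_j|+\sum_{j>s}T_j\in U\Big\},\qquad p_s=\mathbb P(E_s).$$

Then $p_0=\mathbb P(S^a\in U)$, and by Lemma A1 the left side of (A1) is at most $p_d-p_0+\zeta$.

The $T_j$ are exchangeable, so

$$p_{s+1}-p_s=\mathbb E[1_{E_s}x_{s+1}]=\frac{\mathbb E[1_{E_s}X]}{\sqrt{m-s}},\qquad X=\frac{\sum_{j>s}x_j}{\sqrt{m-s}} .$$

Since $\mathbb E|X|\le1$, this gives (i).

For (ii), put $\hat p=\min(p,1-p)$. As $X$ is centered and sub-Gaussian,

$$\mathbb E[1_{E_s}X]\le\sqrt{2\Lambda}\,\hat p_s+e^{-\Lambda}.$$

Also $\hat p_s\le\hat p_0+(p_s-p_0)$. The discrete Gronwall inequality gives $p_d-p_0\le Cd(\sqrt{\delta\Lambda}\,\hat p_0+e^{-\Lambda})$. ∎

**Proposition A3.** *Let $Z^a$, $a\in\{0,1\}^d$, be jointly Gaussian standard vectors in $\mathbb R^K$, independent across branches. Within each branch, suppose all pairs have the same correlation, at least $1-\varepsilon\ge0$. If $F$ has depth at most $D$, then*

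$$\mathbb P(F(Z^a)\text{ is not constant in }a)\le C_Dd^2\big(\varepsilon\Lambda^{2^D-1}\big)^{2^{-D-1}}+C_DKde^{-\Lambda}.$$

*For $d=1$ and any non-decreasing $F$, this probability is at most $C\sqrt{\varepsilon\Lambda K}+CKe^{-\Lambda}$.*

*Proof.* Consider a vector of signs that are independent with probability $\varepsilon'\le\varepsilon$ and otherwise all equal to one uniform sign. It has spread $(\varepsilon,0)$. The input of a leaf is a limit in law of normalized sums of such vectors.

Put $\delta_0=\varepsilon$ and $\delta_j=Cd\sqrt{\delta_{j-1}\Lambda}$. This sequence increases, and

$$\delta_D\le(Cd)^2\big(\varepsilon\Lambda^{2^D-1}\big)^{2^{-D}}.$$

We may assume $\delta_D\le1$. By Lemma A2(ii), each leaf has spread $(\delta_1,Cde^{-\Lambda})$, and each further layer replaces $\delta_j$ by $\delta_{j+1}$. Each of the at most $DK$ nodes contributes $Cde^{-\Lambda}$ to the additive error.

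Lemma A2(i) at the soma now bounds $\mathbb P(F(Z^0)=0,\ \max_aF(Z^a)=1)$. Reversing all signs bounds the opposite event.

For the last claim, apply Lemma A1 directly to the leaves. Given the pairs $\{Q_l(u_l),Q_l(1-u_l)\}$, the decoder is a monotone function of $K$ uniform bits, each flipped with probability at most $2\delta_1$. Its total influence is at most $\sqrt K$. ∎

Theorem 3 is the case $d=1$.

## Appendix B: Upper bound on the capacity

Write $L=L_D$. It suffices to treat $\alpha=(1+\eta)\alpha_D$. The symbols $o(1)$ and $o(P)$ refer to $K\to\infty$ after $n\to\infty$.

### 1. Preliminaries

Let $x=(\xi-f_{\rm in})/\sqrt{f_{\rm in}(1-f_{\rm in})}$, and let $X_l$ be the $P\times n$ matrix of these variables in branch $l$. With high probability $\|X_l\|\le C\sqrt P$ for all $l$.

An event of probability $p$ contains at least $k$ patterns with probability at most $(ePp/k)^k$. A union bound gives two facts about deterministic families of events, both valid with high probability.

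- **(U1)** Among $K^{O(N)}$ events of probability $O(1/K)$, each contains $O(N)=o(P)$ patterns.
- **(U2)** Among $e^{O(P)}$ events of probability $o(1)$, each contains $o(P)$ patterns.

Set $\rho=K^{-4}$. Given a set $J_l$ of synapses, call a unit vector in $\mathbb R^n$ *flat* if it vanishes on $J_l$ and its entries are at most $\rho^2$ in absolute value. The flat vectors have $\epsilon$-nets, made of flat vectors, of size at most $(3/\epsilon)^n$. For $u=(u_l)$ we write $u\cdot x=(u_l\cdot x_l)_{l\le K}$.

**(G)** Let $u,u'$ be flat in every branch, and let $G,G'$ be non-decreasing Boolean functions. The joint law of $G(u\cdot x)$ and $G'(u'\cdot x)$ is within $C/K$ of its value for Gaussian inputs with correlations $u_l\cdot u'_l$. This remains true if the correlations are changed by at most $\rho$.

To see this, replace one branch at a time. Given the other branches, the relevant events are quadrants. Lindeberg's method with smoothing scale $\sqrt\rho$ gives an error $C\sqrt\rho$ per branch, and so does the change of correlation.

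### 2. Reduction to a finite family

Consider any neuron. We split its weights into a head and a tail, as in [16]. Let $J_l$ index the $\rho^{-8}$ weights of branch $l$ that are largest in absolute value, and let $\omega_l$ be the smallest of these absolute values. After absorbing constant factors,

$$\lambda_l=H_l(\xi_{J_l})+w_l\cdot x_l,$$

where $H_l$ is affine and $w_l$ vanishes on $J_l$. Let $[z]$ denote $z$ clipped to $[-1/\rho,1/\rho]$ and rounded to $\rho\mathbb Z$.

- If $\|w_l\|>\omega_l/\rho^2$, then $w_l/\|w_l\|$ is flat. Approximate it by $u_l$ from a $\rho^2$-net, and put $\lambda_l^\pm=H_l+\|w_l\|([u_l\cdot x_l]\pm2\rho)$.
- Otherwise, let $u_l$ be a fixed flat vector and put $\lambda_l^\pm=H_l\pm\omega_l/\rho^3$.

By the bound on $\|X_l\|$, we have $\lambda^-\le\lambda\le\lambda^+$ for all but $CK\rho^2P\le N$ patterns.

Unless it is degenerate, the interval $[\lambda_l^-,\lambda_l^+]$ contains any given number with probability at most $C\rho$. This follows from the Berry–Esseen theorem in the first case and from the Kolmogorov–Rogozin inequality in the second. Switching one coordinate at a time gives $\mathbb P(F(\lambda^-)\ne F(\lambda^+))\le CK\rho$.

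We can write $F(\lambda^\pm)=G^\pm_{\xi_J}(u\cdot x)$. For each value of $\xi_J$, the function $G^\pm_{\xi_J}(z)$ is a decoder of depth at most $D$ that depends only on $[z]$. At fixed $K$, the number of choices of $(J,G^+,G^-)$ is therefore polynomial in $n$. There are $K^{O(N)}$ choices of $u$.

By (U1), every neuron agrees on all but $o(P)$ patterns with its function $G(u\cdot x):=G^+_{\xi_J}(u\cdot x)$. Below, (G) and Proposition A3 are applied conditionally on $\xi_J$.

### 3. Removing the fine scales

Put $\Lambda=3\ln K$ and $\varepsilon_0=e^{-L}/L^2$. Approximate each $u_l$ by $u''_l$ from a $\sqrt{\varepsilon_0}$-net. By (G) and Proposition A3,

$$\mathbb P\big(G(u\cdot x)\ne G(u''\cdot x)\big)=o(1).\tag{B1}$$

We claim that these two functions agree on all but $o(P)$ patterns. For $D=\infty$ this follows from (U2), since $K^{O(N)}=e^{O(P)}$.

For finite $D$ we need an intermediate scale $\varepsilon_1=(\ln K)^{-C_1}$, with $C_1=C_1(D)$ large. Approximate $u_l$ by $u'_l$ from a $\sqrt{\varepsilon_1}$-net, and let $q_l$ be $u_l\cdot u'_l$ rounded up to $\rho\mathbb Z$. With $Z$ standard Gaussian and products taken coordinatewise, define

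$$\bar G(z)=\mathbb E\,G\big(qz+\sqrt{1-q^2}\,Z\big),\qquad G^\downarrow=1\{\bar G\ge1-1/K\},\qquad G^\uparrow=1\{\bar G>1/K\}.$$

These functions are non-decreasing. By their definition and (G), the inequalities

$$G^\downarrow(u'\cdot x)\le G(u\cdot x)\le G^\uparrow(u'\cdot x)\tag{B2}$$

fail with probability $O(1/K)$. By (U1), they fail on $o(P)$ patterns.

Choose $d$ with $2K\le2^d<4K$. If $G^\downarrow(z)\ne G^\uparrow(z)$, then $2^d$ independent copies of $G(qz+\sqrt{1-q^2}Z)$ are not all equal with probability at least $1-2e^{-2}>1/2$. For Gaussian $z$, their arguments have correlations $q_l^2\ge1-\varepsilon_1$. Proposition A3 and (G) give

$$\mathbb P\big(G^\downarrow(u'\cdot x)\ne G^\uparrow(u'\cdot x)\big)=o(1).$$

Together with (B1) and (B2), this shows that

$$G^\downarrow(u'\cdot x)=G(u''\cdot x)=G^\uparrow(u'\cdot x)$$

fails with probability $o(1)$. This event depends only on $(J,G,q,u',u'')$, for which there are $e^{O(NL)}=e^{O(P)}$ choices. By (U2) it fails on $o(P)$ patterns. Combining this with (B2) proves the claim.

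### 4. Counting

Every neuron agrees on all but $o(P)$ patterns with one of

$$n^{O_K(1)}(3/\sqrt{\varepsilon_0})^N=e^{(1/2+o(1))NL}$$

functions. Given the patterns, at most $e^{NL/2+o(P)}$ label vectors can therefore be stored. The labels are independent of the patterns, and each typical label vector has probability $e^{-hP+o(P)}$. Since $\alpha h=(1+\eta)L/2$, Theorem 1(a) follows. ∎

For Corollary 2, take separate nets for each possible support of the weights, at the cost of a factor $C^N$. The exponent $N$ of $3/\sqrt{\varepsilon_0}$ then becomes $(1-p_0)N$. ∎

## Appendix C: Learning algorithm

### 1. Incremental message passing with non-negative weights

We use state evolution in the following form [17, Sec. 2.3]. Let $X$ be a $P\times N$ matrix with i.i.d. bounded entries of mean zero and variance one. Consider finitely many iterations

$$z_t=\frac{X^\top r_t}{\sqrt N}-\alpha\sum_{s<t}(\mathbb E\,\partial_sr_t)\,u_s,\qquad y_t=\frac{Xu_t}{\sqrt N}-\sum_{s\le t}(\mathbb E\,\partial_su_t)\,r_s .$$

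Here $u_t$ is an entrywise Lipschitz function of $z_1,\dots,z_t$, and $r_{t+1}$ is one of $y_1,\dots,y_t$. Both may use side information independent of $X$; ours consists of labels, branch indices and Gaussian noise. Then the empirical laws of $(z_t)$ and $(y_t)$ converge in $W_2$ to centered Gaussian vectors independent of the side information. Their covariances are $\alpha\mathbb E r_sr_t$ and $\mathbb E u_su_t$, provided these matrices are non-singular. All expectations refer to the limit laws.

The next lemma adapts the construction of Montanari and Zhou [11] to a tree with binary inputs and non-negative weights.

**Lemma C1.** *Fix $K$, $\alpha$ and $0<\eta\le1/20$. Let $B$ be a Brownian motion in $\mathbb R^K$, independent of a label $\sigma$. Let $\Phi_t$ be a $K\times K$ matrix process, progressively measurable with respect to $(\sigma,B)$, that vanishes for $t\le t_0:=1-\eta$ and near $t=1$. Suppose each row satisfies*

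$$\mathbb E|\Phi_t^{(l)}|^2\le\frac{1-13\eta}{\alpha K}.$$

*Put $Z=B_1+\int_0^1\Phi_t\,dB_t$. For every non-decreasing $F$ and $\epsilon>0$, a number of iterations independent of $n$ produces $W\ge0$ such that, with high probability, $F(c_*\lambda^\mu)\ne\sigma^\mu$ for at most $(\mathbb P(F(Z)\ne\sigma)+\epsilon)P$ patterns. The constant $c_*>0$ depends only on $\theta_d,f_{\rm in},\eta$.*

*Proof.* Divide $[t_0,1]$ into steps of length $\delta$, with endpoints $t_j$. Let $\langle z\rangle$ denote $z$ clipped to $[-1/4,1/4]$.

As $\delta\to0$, the stochastic integral is an $L^2$ limit of sums $\sum_j\Phi^j\langle B_{t_j}-B_{t_{j-1}}\rangle$. Here $\Phi^j$ is a bounded Lipschitz function of $\sigma$ and finitely many earlier values of $B$. To construct it, average $\Phi$ over a step, condition on those values, and approximate. The row bounds change by an arbitrarily small amount. Values of $B$ before $t_0$ are simulated from $B_{t_0}$ with an independent Brownian bridge.

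Start from $v_l^0=u_l^0=\sqrt{t_0}\,\mathbf 1$ and $y_l^0=X_lu_l^0/\sqrt n$. For $j\ge1$, set

$$\begin{aligned}
z_l^j&=X_l^\top r_l^{j-1}/\sqrt n-(\text{Onsager terms})+(\text{independent Gaussian noise}),\\
u_l^j&=c_j\min(1,2v_l^{j-1})\,\langle z_l^j\rangle,\qquad v_l^j=v_l^{j-1}+u_l^j,\\
y_l^j&=X_lu_l^j/\sqrt n-e_jr_l^{j-1},\qquad r^j=e_{j+1}^{-1}\Phi^j\langle y^j\rangle .
\end{aligned}$$

Here $r^0=0$, and $\Phi^j$ is evaluated pattern by pattern, with the $y^i$ in the role of the increments of $B$. We add arbitrarily small independent noise to each $r^j$ to make the covariances non-singular. Running the branches one after another puts this iteration in the form above.

We choose the noise in $z_l^j$ so that its limiting variance is $\delta$, and $c_j$ so that $\mathbb E(u_l^j)^2=\delta$. We take $e_j=\mathbb E\,\partial u_l^j/\partial z_l^j$. By induction on $j$, the limit laws have the following properties.

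- The $r_l^j$ are martingale differences, so the $z_l^j$ are independent for different $j$. Hence $v_l^j$ is a martingale with mean $\sqrt{t_0}$ and variance at most $\eta$.
- Chebyshev's inequality gives $\mathbb P(v_l^j<1/2)\le5\eta$. For small $\delta$ it follows that $1\le c_j\le2$ and $e_j\ge1-6\eta$.
- Consequently $\alpha K\,\mathbb E(r_l^j)^2<\delta$, so the required noise variance is positive.
- The derivatives of $u_l^j$ with respect to earlier $z$'s have mean zero. Thus $e_jr_l^{j-1}$ is the whole Onsager term in $y_l^j$.
- The $u_l^j$ are orthogonal, so the $y^j$ have the law of the increments of $B$.

Moreover $|u_l^j|\le v_l^{j-1}$ entrywise, so the weights stay non-negative at finite $n$. The final fields are

$$X_lv_l/\sqrt n=\sum_jy_l^j+\sum_je_jr_l^{j-1}.$$

Their empirical law, jointly with the labels, approximates that of $(Z,\sigma)$.

Rescale each $v_l$ by a factor tending to one so that its mean is exactly $\sqrt{t_0}$, and put $W=\theta_dv/(f_{\rm in}\sqrt{t_0})$. Then $c_*\lambda_l=X_lv_l/\sqrt n$. Finally, $Z$ has a density and the boundary of a monotone set has Lebesgue measure zero. The fraction of errors therefore converges as claimed. ∎

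### 2. Correcting the last errors

**Lemma C2.** *Let $1\le\alpha\le C\ln K$ and $s=cn/\ln K$, with $c$ small. With high probability the following holds for every branch $l$ and every non-empty set $E$ of at most $s$ patterns. There are non-negative weights with $\lambda_l^\mu>0$ exactly on $E$, and others with $\lambda_l^\mu>0$ exactly off $E$. Both can be found by linear programming.*

*Proof.* We use the small-ball method [18]. Let $\mathcal C=\{y\in\mathbb R^P:\|y\|_2=1,\ \|y\|_1\le2\sqrt s\}$, and let $X^i$ be the columns of $X_l$. For $y\in\mathcal C$, the variable $X^i\cdot y$ has mean zero, variance one and bounded fourth moment. Hence $\mathbb E\min(1,(X^i\cdot y)_+)\ge c_1>0$.

Symmetrization and contraction bound the expected uniform deviation of $n^{-1}\sum_i\min(1,(X^i\cdot y)_+)$ from its mean by $C\sqrt{s\ln(eP/s)/n}$. This is at most $c_1/3$ for small $c$. By the bounded differences inequality, with high probability every $y\in\mathcal C$ has $X^i\cdot y>0$ for some $i$.

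If $a$ and $b$ are probability vectors on $E$ and on its complement, then $\pm(a-b)$ are positive multiples of elements of $\mathcal C$. The minimax theorem gives $W\ge0$ with $\min_EW\cdot\xi^\mu>\max_{E^c}W\cdot\xi^\mu$. It also gives weights with the roles of $E$ and $E^c$ reversed. Rescale each so that $n\theta_d$ lies in the gap. ∎

## Appendix D: Choice of the non-linearities

Fix a small $\eta>0$. We call a quantity *negligible* if it is $O((\ln K)^{-p})$ for every $p$.

The *kernel* of a function of Gaussian variables is the correlation between its values at two inputs of correlation $t$. It is a power series in $t$ with non-negative coefficients, equal to 0 at $t=0$ and to 1 at $t=1$.

### 1. Target dynamics of the soma

Let $\theta$ be exceeded by a standard Gaussian with probability $f_{\rm out}$. Smooth the laws of this Gaussian conditioned on each side of $\theta$. For some $\tau>0$, this gives bounded densities $\varrho_1,\varrho_0$ relative to the Gaussian law such that:

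- they are supported in $[\theta+2\tau,\infty)$ and $(-\infty,\theta-2\tau]$ respectively;
- their square roots are Lipschitz;
- their relative entropy, averaged over the label, is at most $h+\eta$.

Let $V$ be a scalar Brownian motion. Föllmer's process [19] is

$$Y_r=V_r+\int_0^rb_s\,ds,\qquad b_r=\partial_y\ln\big(\varrho_\sigma*\mathcal N(0,1-r)\big)(Y_r).$$

Given $\sigma$, it has density $\varrho_\sigma(Y_1)$ relative to Wiener measure, and $\int\mathbb Eb_r^2\,dr$ is twice the relative entropy. The function $p(r)=\mathbb Eb_r^2$ is continuous on $[0,1)$ and bounded by the mean Fisher information.

Put $\psi=p+\eta$ on $[0,r_0)$ and $\psi=C_0(1+\sup p)$ on $[r_0,1]$. Here $C_0\ge1$ is an absolute constant fixed below, and $r_0$ is close enough to 1 that $\int\psi\le2h+4\eta$. Put $r_1=(1+r_0)/2$.

### 2. The subtrees attached to the soma

**Lemma D1.** *If $r_0$ is close enough to 1, there are a subtree of depth at most $D$ with $k\le K^{1-c}$ leaves, numbers $L\ge(1-C_D\eta)L_D$ and $\ell\asymp\ln\ln K$, and a kernel $\Delta$, with the following properties. Here $\Psi$ is defined by (1) and $\alpha'=L/\int\psi$.*

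*(i) The output $\varphi$ of the subtree is invariant under a transitive group of permutations of its leaves. For standard Gaussian inputs it has mean zero and variance one, and $|\varphi|\le K^{o(1)}$. Its kernel differs from $\Delta$ by a uniformly negligible amount.*

*(ii) $\Delta(1-\eta)\to0$.*

*(iii) $\liminf_K\Psi(r)/\alpha'\ge\psi(r)$ for all but finitely many $r\in(0,1)$.*

*(iv) For large $K$, $\Psi\ge\alpha'(1+\sup p)$ on $[r_1,1-\ell^{-2}]$.*

*For $D=\infty$ the depth is $O(\ln\ln K)$.*

*Proof.* Let $\ell_0=\ln\ln K-2\ln\ln\ln K$. We will have $\ell_0/2\le\ell\le\ell_0$, and we set $A=e^{\ell/2}$ in (2). For standard Gaussians of correlation $1-\varepsilon$,

$$\mathbb E\,g_w(Z)g_w(Z')=I_w(\varepsilon):=\iint_{[1,A]^2}w(a)w(b)\,e^{-(a-b)^2/2-ab\varepsilon}\,da\,db .$$

The Gaussian factor confines $b$ to $a+O(1)$. The asymptotics below follow by integrating over $b$, rescaling $a$, and using dominated convergence.

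*Last layer.* Let $\chi$ be a piecewise continuous probability density on $[0,1]$, bounded above and below, with primitive $R$. The top node of the subtree uses $g_w$ with $w(a)^2=\chi(2\ln a/\ell)/a$. Then $I_w(0)\sim\sqrt{2\pi}\,\ell/2$ and $I_w(1)=O(1)$.

Let $T$ be its kernel. If $\varepsilon=e^{-(u+o(1))\ell}$, where $u\in(0,1)$ is a continuity point of $\chi$, then

$$T(1-\varepsilon)\to R(u),\qquad T^{(j)}(1-\varepsilon)\sim\frac{\chi(u)}{\ell\,\varepsilon^j}\quad(j=1,2).\tag{D1}$$

Suppose also that $\chi$ is constant on $[u_0,1]$, and fix $u_1\in(u_0,1)$. For large $K$ and all $\varepsilon\le e^{-u_1\ell}$,

$$T^{(j)}(1-\varepsilon)\asymp\frac{\chi(1)}{\ell}\min(1/\varepsilon,A^2)^j\quad(j=1,2),\tag{D2}$$

with absolute implied constants.

We take $\Delta=T\circ\kappa$, where $\kappa$ is the kernel assigned below to the inner layers. The chain rule gives, with $T$ evaluated at $\kappa(t)$,

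$$\Psi=\frac{T''}{T'^2}+\frac{\Gamma-1}{(1-\kappa)T'},\qquad\Gamma:=1+\frac{(1-\kappa)\kappa''}{\kappa'^2}.\tag{D3}$$

We will construct $\kappa$, and a positive step function $\gamma$ on $[0,1]$ with integral one, such that

$$1-\kappa(t)=e^{-(u+o(1))\ell}\quad\Longrightarrow\quad\liminf\ \ell\,\Gamma(t)/L\ge\gamma(u).\tag{D4}$$

This will hold for all $u\in(0,1]$ except finitely many points of $(0,1)$.

*Inner layers, finite $D$.* Take $\ell=\ell_0$. Each of the $D-1$ inner layers uses

$$g(z)=g_w(z)+\frac{A^{-\eta}\,1\{z>A\}}{\sqrt{\mathbb P(Z>A)}},\qquad w(a)=a^{-1/2-\eta}.$$

The variance of $g$ tends to a positive constant. Consider $\mathbb E(g(Z)-g(Z'))^2$ for each summand separately.

- For the smooth part, it is asymptotic to $c\varepsilon^\eta$ when $A^{-2}\ll\varepsilon\ll1$. It is always $O(A^{2-2\eta}\varepsilon)$.
- For the step, it is always $O(A^{-2\eta})$. It is asymptotic to $c'A^{1-2\eta}\sqrt\varepsilon$ when $\varepsilon\ll A^{-2}$, because $\mathbb P(Z>A\ge Z')\sim e^{-A^2/2}\sqrt{2\varepsilon}/(2\pi)$.

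In each of the two regimes one summand dominates, so the triangle inequality disposes of the cross term.

Let $\kappa$ be the $(D-1)$-fold iterate of the kernel of $g$. Let $U$ be the $(D-1)$-fold iterate of the map

$$x\mapsto\eta x\quad(x\le1),\qquad x\mapsto\eta+(x-1)/2\quad(x\ge1).$$

Take $\varepsilon=e^{-(x+o(1))\ell}$, with $x>0$ not a breakpoint of $U$. The estimates above give $1-\kappa(1-\varepsilon)=e^{-(U(x)+o(1))\ell}$ and

$$\frac{1-\kappa(1-y\varepsilon)}{1-\kappa(1-\varepsilon)}\to y^{U'(x)}\qquad(y>0).$$

Since $\kappa$ and $\kappa'$ are convex, this limit may be differentiated twice in $y$. Hence $\Gamma\to1/U'(x)$.

Thus (D4) holds with $L=\ell\,U^{-1}(1)$ and $\gamma=(U^{-1})'/U^{-1}(1)$. The breakpoints of $U^{-1}$ are at most $\eta$. The recursion $x\mapsto2x+1-2\eta$, started at 1, gives $U^{-1}(1)=2^D-1-O_D(\eta)$. Every non-leaf node of the subtree has $\lfloor K^{1/D}\rfloor$ children.

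*Inner layers, $D=\infty$.* Put $L=(1-3\eta)\ln K$. Let $d$ be the least integer with $\ell:=L/2^{d+1}\le\ell_0$. The leaves output the sign of their input, with kernel $\kappa_0=\frac2\pi\arcsin$. They feed $d$ layers of majority gates. The fan-in $m_j$ of layer $j$ is the least odd integer at least $K^{(1-2\eta)2^{-j}}$. The top node sums $\lfloor K^\eta\rfloor$ outputs of layer $d$, so $k\le K^{1-\eta+o(1)}$.

Let $\kappa_j$ be the correlation of the majorities of $m_j$ pairs of uniform bits of correlation $t$. The correlation after layer $d$ is exactly $\kappa=\kappa_d\circ\dots\circ\kappa_0$.

Flipping $i$ bits changes the majority exactly when their sum exceeds the sum of the other bits in absolute value. By the local limit theorem, this has probability $\frac2\pi\sqrt{i/m_j}\,(1+O(i^{-1/2}+i/m_j))$. Averaging over the binomial law of $i$ gives

$$1-\kappa_j(1-\varepsilon)=\tfrac2\pi\sqrt{2\varepsilon}\,\big(1+O(\varepsilon+(\varepsilon m_j)^{-1/2})\big).\tag{D5}$$

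This also holds for $j=0$, with $m_0=\infty$.

Let $\varepsilon_0=e^{-(u+o(1))L}$ with $0<u\le1+\eta/2$, and put $\varepsilon_{j+1}=1-\kappa_j(1-\varepsilon_j)$. By induction $\varepsilon_j\asymp\varepsilon_0^{2^{-j}}$, and the relative error in (D5) at $\varepsilon_j$ is $\delta_j\le C\exp(-c2^{d-j}\ell)$. In particular $\varepsilon_{d+1}=e^{-(u+o(1))\ell}$.

By convexity, $a_j:=\varepsilon_j\kappa_j'/\varepsilon_{j+1}=\frac12+O(\sqrt{\delta_j})$, and these errors have sum $o(1)$. Likewise $\varepsilon_j\kappa_j''/\kappa_j'\to\frac12$ for each fixed $j$. The chain rule expresses $\Gamma-1$ as a sum of non-negative terms:

$$\Gamma-1=\sum_{j=0}^d\frac{\varepsilon_j\kappa_j''/\kappa_j'}{a_j\cdots a_d}\ge(1-o(1))\,2^{d+1}=(1-o(1))\frac L\ell .$$

By monotonicity of $\kappa$, this proves (D4) with $\gamma=1$.

*Matching supply to demand.* Define $R$, and hence $\chi=R'$, by

$$\int_0^{R(u)}\psi=\Big(\int_0^1\psi\Big)\int_0^u\gamma .$$

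Equations (D1), (D3) and (D4) give, at $r=R(u)$,

$$\Psi(r)\ge(1-o(1))\frac{L\gamma(u)}{\chi(u)}=(1-o(1))\,\alpha'\psi(r).$$

This is (iii).

If $r_0$ is close to 1, then $\gamma$ and $\chi$ are constant beyond $R^{-1}(r_0)$. By (D2) and convexity, $r\le1-\ell^{-2}$ forces $1-\kappa\ge e^{-(1+o(1))\ell}$. Along any sequence of points $r\in[r_1,1-\ell^{-2}]$, we can therefore extract a subsequence to which (D4) applies. Equations (D2) and (D3) then give $\Psi\ge c\,\alpha'\psi(1)$ with $c$ absolute. This is (iv) once $C_0\ge1/c$.

Property (ii) follows from $\kappa(t)\le t$ and $T(1-\eta)=O(1/\ell)$.

*The actual subtree.* Truncate the unbounded non-linearities at $M=K^{1/\ln\ln K}$. Apply each to the centered and normalized input of its node, and normalize the final output. Since $\mathbb Eg^4\le e^{CA^2}=M^{o(1)}$, truncation changes the Gaussian kernels negligibly.

Each input to a truncated non-linearity, other than at a leaf, is a sum of at least $K^c$ independent terms bounded by $K^{o(1)}$. By Lindeberg's method, a pair of such inputs is within $K^{-c'}$ of a Gaussian pair on quadrants. Writing a bounded monotone function as a mixture of steps transfers this to the first two moments of the outputs.

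The Gaussian kernels are Hölder continuous of order $1/2$, with constant $O(A^2)$. Only a bounded number of layers require this approximation, so the total error is negligible. This proves (i). ∎

### 3. Steering the soma

We first adjust the drift $b$ so that it respects the budget. Define

$$\mathcal B=\{r<r_1:\ \Psi(r)<\alpha'p(r)\ \text{or}\ r\le\Delta(1-\eta)\}.$$

By (ii) and (iii), its measure tends to zero. Let $a_r=b_r$ for $r\le1-\ell^{-2}$ outside $\mathcal B$, and $a_r=0$ otherwise. On $[r_1,(1+r_1)/2]$, add the constant $\frac2{1-r_1}\int_{\mathcal B}b$, which tends to zero in $L^2$. By (iv), for large $K$,

$$\mathbb Ea_r^2\le\min\{C,\Psi(r)/\alpha'\},\qquad V_1+\int_0^1a_r\,dr=Y_1-\int_{1-\ell^{-2}}^1b_r\,dr.\tag{D6}$$

The last integral is the difference of the increments of $Y$ and $V$. Since $Y$ has a bounded density relative to Wiener measure, it exceeds $\tau$ in absolute value with probability at most $Ce^{-c\ell^2}$. This is negligible.

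Attach $m\ge K^c$ copies of the subtree to the soma, and let $Z_v\in\mathbb R^k$ be the input of copy $v$. The somatic input is $S=m^{-1/2}\sum_v\varphi(Z_v)$.

**Lemma D2.** *There is a control $\Phi$ on these $mk$ branches, vanishing for $t\le1-\eta$ and near $t=1$, whose rows satisfy $\mathbb E|\Phi_t^{(l)}|^2\le1/(\alpha'mk)$. For $Z=B_1+\int\Phi\,dB$ and a suitable Brownian motion $V$,*

$$\mathbb E\Big|S-V_1-\int_0^1a_r\,dr\Big|\le C(\ln K)^{-9}.$$

*Proof.* Let $\varphi_t=\varphi*\mathcal N(0,(1-t)I)$. All tensor norms are Euclidean. Bessel's inequality gives

$$\|\nabla^j\varphi_t\|\le K^{o(1)}(1-t)^{-j/2}\qquad(j\le4).\tag{D7}$$

The $j$-th derivative of the kernel of $\varphi$ is $\mathbb E\|\nabla^j\varphi_t(B_t)\|^2$. Any kernel has $j$-th derivative at most $j!(1-t)^{-j}$. Finite differences and Lemma D1(i) therefore show that

$$(1-t)^j\,\big|\mathbb E\|\nabla^j\varphi_t(B_t)\|^2-\Delta^{(j)}(t)\big|\quad\text{is uniformly negligible for }j=1,2.\tag{D8}$$

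*The control.* Put $t_1=1-K^{-4}$ and $Q_j=m^{-1}\sum_v\|\nabla^j\varphi_t(Z_{v,t})\|^2$. Let $e_t$ be the unit vector along $(\nabla\varphi_t(Z_{v,t}))_v$. This gradient never vanishes, because $\varphi$ is monotone and not constant. Starting from $Z_0=0$, solve

$$dZ_v=(I+\Phi_v)\,dB_v,\qquad\Phi_v=\frac{\beta_t\,\nabla^2\varphi_t(Z_v)}{\sqrt{m\max(Q_2,\Delta'')}},\qquad dV_{\Delta(t)}=\sqrt{\Delta'}\;e_t\cdot dB .$$

Here $\beta_t=a_{\Delta(t)}\Delta'/\sqrt{\Delta''}$ if $t\le t_1$ and $(1-t)^2\Delta''\ge(\ln K)^{-20}$, and $\beta_t=0$ otherwise.

Together with $Y$ and $\int_{\mathcal B}b$, this is a finite-dimensional equation with locally Lipschitz coefficients. By Lévy's theorem, $V$ is a Brownian motion independent of $\sigma$. By (D6),

$$\sum_v\|\Phi_v\|^2\le\beta_t^2,\qquad\mathbb E\beta_t^2\le1/\alpha'\le1 .$$

The equation therefore has a unique strong solution without explosion. By symmetry, all rows of $\Phi$ have the same second moment, which gives the row bound. By (D7), we also have $\|\Phi_v\|\le|\beta_t|\,m^{-1/2+o(1)}$.

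*A law of large numbers.* Fix $t\le t_1$. Let $f$ be $(1-t)^j\|\nabla^j\varphi_t\|^2$ with $j=1,2$, or $(\varphi^2)_t-\varphi_t^2$. Put $f_s=f*\mathcal N(0,(t-s)I)$. For $i=1,2$,

$$\|\nabla^if_s\|\le K^{o(1)}(1-s)^{-i/2}.$$

This follows from (D7) if $t-s\le1-t$, and from Gaussian smoothing otherwise.

Apply Itô's formula to $m^{-1}\sum_vf_s(Z_{v,s})$. Its drift is $m^{-1}\sum_v\operatorname{tr}[(\Phi_v+\frac12\Phi_v^2)\nabla^2f_s]$, and its martingale part has variance $m^{-1+o(1)}$. Since $\int_0^{t_1}ds/(1-s)=4\ln K$,

$$\mathbb E\Big|\frac1m\sum_vf(Z_{v,t})-\mathbb Ef(B_t)\Big|\le m^{-1/2+o(1)}.\tag{D9}$$

As $|f|\le K^{o(1)}$, the same difference is at most $m^{-1/4+o(1)}$ in $L^2$. With (D8), this shows that $(1-t)^j(Q_j-\Delta^{(j)})$ is negligible in $L^2$.

*The somatic input.* The process $S_t=m^{-1/2}\sum_v\varphi_t(Z_{v,t})$ starts at zero and satisfies

$$dS_t=\sqrt{Q_1}\,e_t\cdot dB+\frac{\beta_tQ_2\,dt}{\sqrt{\max(Q_2,\Delta'')}}+\frac1{\sqrt m}\sum_v\Big(\nabla\varphi_t^\top\Phi_v\,dB_v+\tfrac12\operatorname{tr}(\Phi_v^2\nabla^2\varphi_t)\,dt\Big).$$

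We estimate the three terms on $[0,t_1]$.

- The first integrates to $V_{\Delta(t_1)}$ up to a negligible error, because $(\sqrt{Q_1}-\sqrt{\Delta'})^2\le|Q_1-\Delta'|$.
- The second has a rate that differs from $\beta_t\sqrt{\Delta''}$ by at most $|\beta_t||Q_2-\Delta''|/\sqrt{\Delta''}$. The integral of this error is negligible.
- The third contributes $m^{-1/2+o(1)}$ in $L^1$, by (D7).

Now $\beta_t\sqrt{\Delta''}=a_{\Delta(t)}\Delta'$, except at the times where the control was switched off. At those times (D6) gives

$$\mathbb E|a_{\Delta(t)}|\Delta'\le\sqrt{\Delta''}\le\frac{(\ln K)^{-10}}{1-t}.$$

They contribute at most $4(\ln K)^{-9}$.

Finally, changing one coordinate of the monotone function $\varphi$ at a time shows that its kernel at $t_1$ is at least $1-K^{1+o(1)}\sqrt{1-t_1}$. Hence $1-\Delta(t_1)$ is negligible. So is $\mathbb E(S-S_{t_1})^2$, by (D9) with $f=(\varphi^2)_{t_1}-\varphi_{t_1}^2$. The same holds for the contributions of $V$ and $a$ after $\Delta(t_1)$. ∎

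### 4. Proof of Theorem 1(b)

Reserve at least $2\lceil K/\ln K\rceil$ branches as correctors. Arrange the others, $mk=(1-o(1))K$ in number, into copies of the subtree of Lemma D1, absorbing $c_*$ into the leaf non-linearities. Set the somatic threshold to $\theta$.

By Lemma D2, Eq. (D6) and the margin $2\tau$ of $Y_1$, the variable $S$ lies on the wrong side of $\theta$ with probability $O((\ln K)^{-9})$. Lemma C1 therefore stores all but $(\ln K)^{-8}P$ patterns at the load

$$\alpha=(1-13\eta)\,\alpha'\,\frac{mk}K\ge(1-C\eta)\,\alpha_D,$$

where $C$ is independent of $\eta$. Smaller loads are handled by adding random patterns.

Attach the correctors directly to the soma, and choose $\Omega>|\theta|+\sup|S|$. Half of them output $\Omega\,1\{\lambda>0\}$, and the other half output $-\Omega\,1\{\lambda\le0\}$. Both functions are non-decreasing.

Since $\alpha=O(\ln K)$, the misclassified patterns of each label can be split into at most $K/\ln K$ sets of size at most $cn/\ln K$. Assign the sets with label 1 to correctors of the first kind, and those with label 0 to correctors of the second kind. Give each idle corrector one pattern of the appropriate label.

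By Lemma C2, linear programming finds non-negative weights for which each corrector has non-zero output exactly on its own set. All patterns are then stored. Since $\eta$ was arbitrary, the theorem follows. ∎

## References

[1] T. M. Cover, IEEE Trans. Electron. Comput. **14**, 326 (1965); E. Gardner, J. Phys. A **21**, 257 (1988).

[2] D. J. Amit, C. Campbell and K. Y. M. Wong, J. Phys. A **22**, 4687 (1989); N. Brunel et al., Neuron **43**, 745 (2004).

[3] P. Poirazi and B. W. Mel, Neuron **29**, 779 (2001); A. Polsky, B. W. Mel and J. Schiller, Nat. Neurosci. **7**, 621 (2004).

[4] G. J. Mitchison and R. M. Durbin, Biol. Cybern. **60**, 345 (1989).

[5] M. Stojnic, arXiv:2312.08244 and arXiv:2402.05696.

[6] R. Monasson and R. Zecchina, Phys. Rev. Lett. **75**, 2432 (1995).

[7] C. Baldassi, E. M. Malatesta and R. Zecchina, Phys. Rev. Lett. **123**, 170602 (2019); J. A. Zavatone-Veth and C. Pehlevan, arXiv:2007.11136.

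[8] B. L. Annesi, E. M. Malatesta and F. Zamponi, arXiv:2410.06717.

[9] C. Lauditi, E. M. Malatesta, F. Pittorino, C. Baldassi, N. Brunel and R. Zecchina, arXiv:2407.07572.

[10] E. Subag, Commun. Pure Appl. Math. **74**, 1021 (2021); A. Montanari, Proc. FOCS (2019); A. El Alaoui and M. Sellke, J. Stat. Phys. **189**, 27 (2022).

[11] A. Montanari and K. Zhou, arXiv:2406.02970.

[12] B. Huang, M. Sellke and N. Sun, arXiv:2608.29416.

[13] I. Benjamini, G. Kalai and O. Schramm, arXiv:math/9811157; Y. Peres, arXiv:math/0412377.

[14] N. Keller and O. Klein, arXiv:1710.07429; R. Chen, R. Santhanam and S. Srinivasan, arXiv:1806.06290.

[15] E. Mossel and R. O'Donnell, Random Struct. Algorithms **23**, 333 (2003).

[16] R. A. Servedio, Comput. Complexity **16**, 180 (2007).

[17] T. Wang, X. Zhong and Z. Fan, arXiv:2206.13037.

[18] S. Mendelson, J. ACM **62**, 21 (2015).

[19] H. Föllmer, in *Stochastic Differential Systems* (Springer, 1985); J. Lehec, Ann. Inst. H. Poincaré Probab. Statist. **49**, 885 (2013).
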